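# Asymptotically optimal receiver weights for state feedback control over a fast-sampled random delay channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that adds up randomly delayed control packets with age-dependent weights turns the network into a quasi-colored multiplicative noise. This paper optimizes the weights jointly with the controller as the sampling period $T$ tends to zero. The plant is stabilizable and has one input and a measured state. The cost is the power of an output with relative degree one and no imaginary-axis zeros, without input penalty. Each delay is a constant latency plus an i.i.d. jitter whose density behaves like $f_0t^{\nu-1}$ near zero. To leading order, the optimally weighted channel costs as much as an extra constant delay, determined by one scalar equation. This delay has order $T^{1/(\nu+1)}$ without latency and $T^{1/(\nu+2)}$ with a fixed positive latency. Linear time-invariant feedback attains the leading term, and no causal controller with acknowledgments improves it. For $\nu=1$, the constant and the optimal weight profile are found explicitly. The profile changes sign infinitely often, and nonnegative weights are strictly suboptimal, but geometric weights come within $0.2\%$ of the optimal excess cost.

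## 1 Introduction

Control packets that cross a shared network arrive late, out of order, or not at all. A simple rule for the actuator is to multiply each arriving packet by a weight that depends on its age, and to apply the sum. The loop then stays linear, and its second moments can be computed exactly.

Elia [1] modeled fading channels as multiplicative noise. Li, Lu and Su [2] showed that the weighted receiver produces a quasi-colored noise. They obtained the optimal linear time-invariant (LTI) controller for minimum-phase, left-invertible plants from a modified Riccati equation. Multivariable stabilizability is treated in [3], where the weights are taken to be nonnegative. In both [2] and [3] the weights are given data. Optimal control with a different receiver, which buffers input sequences, is studied in [4]. The closest asymptotic result known to me is in inventory theory: Stolyar and Wang [5] showed that, at high demand rates, feedback can exploit exponential lead times to beat the base-stock policy by an unbounded factor. Deliveries cannot be weighted in that model. To my knowledge, the best choice of weights in [2] has not been determined.

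The choice involves a conflict. Favoring early packets shortens the delay, but such packets are rare, so the noise grows. The weights enter both the mean system and the noise spectrum, and they multiply the controller.

In this work the joint problem is solved to leading order under fast sampling, for the plants and channels in Assumptions 1 and 2 below. Theorem 1 reduces it to a variational problem that involves neither the plant nor the delay law, apart from the exponent $\nu$. Its lower bound covers all weights and all causal controllers, including nonlinear ones that receive acknowledgments. Theorem 2 solves the variational problem for $\nu=1$. Two ideas are borrowed: the reduction of a cheap control problem to a regular one of lower order [6], and the replacement of a product of two $\mathcal H_2$ norms by one $\mathcal H_1$ norm, used in [7] for encoder and decoder design.

Section 2 sets up the problem and gives two bounds on the cost. Section 3 proves the asymptotic law. Section 4 derives explicit designs, Section 5 evaluates the law in an example, and Section 6 concludes.

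Sequences are identified with power series in the backward shift $\zeta$, so products are convolutions. Unmarked norms are Euclidean, $\ell_2$ or $L_2$ norms, and $\|y\|_{\mathcal P}^2=\limsup_K K^{-1}\sum_{k<K}\mathbf E\|y(k)\|^2$. A hat denotes the Laplace transform. The Hardy spaces $\mathcal H_p$ refer to the right half plane, with measure $d\omega/2\pi$. Limits are taken as $T\to0$ unless stated otherwise, and $C$ denotes constants independent of $T$ and of the weights.

## 2 Problem formulation

Consider the plants
$$x(k+1)=\mathcal Ax(k)+\sqrt T\,B_{1,T}w(k)+B_{2,T}u_d(k),\qquad z(k)=C_1x(k),\qquad x(0)=0,$$
where $\mathcal A=I+TA_T$, the input $u_d$ is scalar, and $w$ is i.i.d. with zero mean and identity covariance. Zero-order-hold sampling of a plant driven by white noise has this form, with $u_d$ the input integrated over one period.

**Assumption 1.** $(A_T,B_{1,T},B_{2,T})\to(A,B_1,B_2)$. The pair $(A,B_2)$ is stabilizable, $C_1B_2\ne0$, and $\left[\begin{smallmatrix}A-\mathrm i\omega I&B_2\\C_1&0\end{smallmatrix}\right]$ has full column rank for every real $\omega$.

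The packet $u(k)$ arrives at time $k+d+n_k$, where $d\ge0$ is a deterministic integer. As in [2], the receiver applies
$$u_d(k)=\sum_{i\ge0}\alpha_i\,1\{n_{k-d-i}=i\}\,u(k-d-i),$$
with $u(k)=0$ for $k<0$. The weights $\alpha_i$ form a finitely supported real sequence, which may depend on $T$.

**Assumption 2.** The latency satisfies $dT\to t_0\in[0,\infty)$. Moreover, $n_k=\lfloor\vartheta_k/T\rfloor$, where the jitters $\vartheta_k\in[0,\infty]$ are i.i.d. and independent of $w$. Their law does not depend on $T$. On some interval $[0,t_1]$ it has a density $f$ with
$$f(t)\sim f_0t^{\nu-1}\quad(t\downarrow0),\qquad f_0>0,\ \nu>0 .$$

**Remark 1.** The value $\vartheta_k=\infty$ represents a lost packet, and we set $\alpha_\infty=0$. Nothing is assumed about the law away from zero. Uniform and exponential jitters have $\nu=1$. A route with $\nu$ independent hops of either kind has exponent $\nu$.

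Let $\mathcal F_k$ be generated by $w(j)$, $j<k$, and by the events $\{n_l=t\}$ with $l+d+t<k$. A controller is *admissible* if $u(k)$ is $\mathcal F_k$-measurable and $x,u$ have bounded second moments. Its cost is $J=\|z\|_{\mathcal P}^2$.

Let $J_T^{\rm all}$ be the infimum of $J$ over weights and admissible controllers. Let $J_T^{\rm lti}$ be the same infimum restricted to finite-dimensional LTI controllers driven by $x$ alone. Thus $J_T^{\rm all}\le J_T^{\rm lti}$.

### 2.1 The cost of a constant delay

The first lemma reduces the plant to an integrator with a weak internal feedback.

**Lemma 1.** *Under Assumption 1, for small $T$ there are row vectors $\ell_T\to\ell$ with $\ell_TB_{2,T}=1$, and numbers $j_T$ and $R_T\to\|C_1B_2\|^2$, with the following properties.*

*i) Every admissible controller has $J=j_T+R_T\|y\|_{\mathcal P}^2$, where $y=\ell_Tx$.*

*ii) For a vector $\xi$ and a scalar sequence $v$, the response $e=\ell_T(I-\zeta\mathcal A)^{-1}(\xi+B_{2,T}v)$ satisfies*
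$$\Lambda e=\phi_\xi+v,\qquad \Lambda=1-\zeta-T\zeta D .$$
*Here $\|D\|_1\le C$, $\phi_{B_{2,T}}=1$, and*
$$\phi_\xi(0)=\ell_T\xi,\qquad|\phi_\xi(k)|\le CT\exp(-kT/C)\|\xi\|\quad(k\ge1).\tag{1}$$
*The state sequence is square summable whenever $e$ is.*

*Proof.* See Appendix A. ∎

Suppose that the channel is a pure delay of $d$ steps. Then $u(k)$ can cancel the predictable part of $y(k+d+1)$, and this control is admissible by Lemma 1. The optimal cost is therefore
$$J_T^0=j_T+R_TT\sum_{k=0}^{d}\|\ell_T\mathcal A^kB_{1,T}\|^2 .$$
An additional constant delay of duration $\tau\to0$ raises it by $(\kappa+o(1))\tau$, where
$$\kappa=\|C_1B_2\|^2\,\|\ell\exp(At_0)B_1\|^2 .$$

Define also
$$r(k)=\ell_T\mathcal A^kB_{2,T},\qquad m_T=T\sum_{k<d}r(k)^2,$$
with $r(k)=0$ for $k<0$. The number $m_T$ measures the effect of an input error before any correction can arrive. It is bounded above and below by positive multiples of $dT$, and equals $dT$ for an integrator.

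### 2.2 Bounds on the mean-square cost

Put $p_i=\Pr\{n_k=i\}$, $\bar p_t=\Pr\{n_k>t\}$ and $\mu_i=\alpha_ip_i$. The mean system of the channel is $\zeta^dH$, where $H=\sum_i\mu_i\zeta^i$. For $\lambda\ge0$ and $1\le M\le\infty$, let
$$V_d^M(\phi)=\inf\Big\{\sum_{k<M}\big(e(k)^2+\lambda g(k)^2\big):\ \Lambda e=\phi+\zeta^{d+1}Hg\Big\}.$$
The control does not affect the first $d$ samples, so
$$V_d^{d+M}(\phi_\xi)=\sum_{k<d}(\ell_T\mathcal A^k\xi)^2+V_0^M(\phi_{\mathcal A^d\xi}).\tag{2}$$
For finite $M$, the square root of $V_d^M$ is a seminorm that does not increase when $\phi$ is delayed. Hence
$$V_d^M(\phi)^{1/2}\ge\Big(|\phi(0)|-\sum_{0<k<M}|\phi(k)|\Big)V_d^M(1)^{1/2}.\tag{3}$$

For ages $t$ with $\bar p_t>0$, set
$$\sigma_t^2=\frac{p_t\bar p_t}{\bar p_{t-1}},\qquad\psi_t=\alpha_t-\frac1{\bar p_t}\sum_{j\ge1}\mu_{t+j}\zeta^j .$$
With $b$ running over the columns of $B_{1,T}$, define
$$\Pi^M=\sum_t\sigma_t^2V_d^{d+M}(\psi_t),\qquad W^M=R_TT\sum_b\big[V_0^M(\phi_{\mathcal A^db})-(\ell_T\mathcal A^db)^2\big].$$

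**Lemma 2.** *Under Assumptions 1 and 2, the following hold for small $T$.*

*i) If $\lambda>0$, $V_d^\infty(1)<\infty$ and $V_d^\infty(1)\sum_i\alpha_i^2p_i<\lambda$, then some admissible finite-dimensional LTI controller driven by $x$ has $J\le J_T^0+W^\infty$.*

*ii) If $M<\infty$ and $\Pi^M\ge\lambda$, then every admissible controller has $J\ge J_T^0+W^M$.*

*Proof.* See Appendix B. ∎

The parameter $\lambda$ prices the noise generated by one unit of transmitted power. The next section shows that the two bounds meet asymptotically.

## 3 Joint design of the weights and the controller

Call $a:(0,\infty)\to\mathbb R$ a *profile* if $\int_0^\infty t^{\nu-1}a(t)^2dt\le1$. For a profile $a$ and $\mathsf g\in L_2(0,\infty)$, put
$$\mathsf h(t)=t^{\nu-1}a(t),\qquad\mathsf e(t)=1+\int_0^t(\mathsf h*\mathsf g)(t')\,dt' .$$
The *value* of the pair $(a,\mathsf g)$ is $\|\mathsf e\|^2+\|\mathsf g\|^2$. Define
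$$c_\nu(L)=\inf_{a,\mathsf g}\int_0^L(\mathsf e^2+\mathsf g^2)\,dt,\qquad c_\nu=c_\nu(\infty).\tag{4}$$
Let $c_\nu^+$ be defined in the same way with the restriction $a\ge0$.

**Lemma 3.** *The infimum $c_\nu$ is attained, $0<c_\nu<\infty$, and $c_\nu(L)\uparrow c_\nu$ as $L\to\infty$. The same holds for $c_\nu^+$.*

*Proof.* See Appendix C. ∎

For $c>0$, let $\tau_T(c)$ be the unique positive root of
$$\tau^{\nu+2}=c^{\nu+2}\,\frac{T}{f_0}\,(m_T+\tau).\tag{5}$$
Then $\tau_T(c)\to0$ and $\tau_T(c)/T\to\infty$. Assumptions 1 and 2 are in force in the next three lemmas. The first turns a profile into a design.

**Lemma 4.** *Let $(a,\mathsf g)$ have finite value $c$, let $\theta>1$, and put $N=\tau_T(c)/(cT)$. For $i<\sqrt{N/T}$, let $\alpha_i$ be the average of $\exp(-\eta t)a(t)$ over $[i/N,(i+1)/N)$ with respect to $t^{\nu-1}dt$. Let the remaining weights be zero. For every sufficiently small fixed $\eta>0$, there are admissible LTI controllers driven by $x$ with*
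$$J\le J_T^0+(\theta\kappa+o(1))\,\tau_T(c).$$
*The permitted range of $\eta$ depends only on $(a,\mathsf g)$ and $\theta$.*

*Proof.* See Appendix D. ∎

For the lower bound, fix $L<\infty$, let $N\to\infty$ with $NT\to0$, and take
$$\lambda=f_0T^\nu N^{\nu+2},\qquad M=\lceil LN\rceil .\tag{6}$$

**Lemma 5.** *Uniformly over weights with $\sum_{i<M}\alpha_i^2p_i\le1$,*
$$V_0^M(1)\ge(c_\nu(L)-o(1))N .$$

*Proof.* See Appendix E. ∎

The weights at ages $i\ge M$ are unrestricted. They could conceivably be used to cancel the noise of the early packets. The next lemma excludes this.

**Lemma 6.** *Suppose also that $\lambda=O(d+N)$. Uniformly over weights with $\sum_{i<M}\alpha_i^2p_i=1$,*
$$\Pi^M\ge\min\big\{\lambda,\ (1-o(1))\big(m_T/T+c_\nu(L)N\big)\big\}.$$

*Proof.* See Appendix F. ∎

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{T\to0}\frac{J_T^{\rm all}-J_T^0}{\tau_T(c_\nu)}=\lim_{T\to0}\frac{J_T^{\rm lti}-J_T^0}{\tau_T(c_\nu)}=\kappa .$$
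*If only nonnegative weights are allowed, the same statement holds with $c_\nu^+$ in place of $c_\nu$.*

*Proof.* Apply Lemma 4 to a minimizer of (4) and let $\theta\downarrow1$. This gives the upper bound.

For the lower bound, fix $\theta>1$. Put $N=\tau_T(c_\nu)/(\theta c_\nu T)$, and use Lemma 3 to choose $L$ with $c_\nu(L)\ge\theta^{-\nu}c_\nu$. By (5) and (6),
$$\lambda=\theta^{-\nu-2}\big(m_T/T+\theta c_\nu N\big)\le\theta^{-1}\big(m_T/T+c_\nu(L)N\big).\tag{7}$$

Take any weights. If $\sum_{i<M}\alpha_i^2p_i>0$, rescale them so that this sum is one; the controller absorbs the factor. Lemma 6 and (7) give $\Pi^M\ge\lambda$ for small $T$, so $J\ge J_T^0+W^M$ by Lemma 2. If the sum is zero, $W^M$ does not depend on $\lambda$, and Lemma 2 with $\lambda=0$ gives the same inequality.

Since $MT\to0$, relations (1) and (3) and Lemma 5 yield
$$W^M\ge(\kappa-o(1))\,c_\nu(L)NT\ge(\theta^{-\nu-1}\kappa-o(1))\,\tau_T(c_\nu).\tag{8}$$
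Let $\theta\downarrow1$.

The averages in Lemma 4 and the weak limits in Lemma 5 preserve nonnegativity. The same argument therefore proves the last statement. ∎

**Remark 2.** By Section 2.1, the optimally weighted jitter costs as much as a constant extra delay $\tau_T=\tau_T(c_\nu)$. Equation (5) gives
$$\tau_T=\Big(\frac{c_\nu^{\nu+2}T}{f_0}\Big)^{1/(\nu+1)}\ \ (d=0),\qquad\tau_T\sim c_\nu\Big(\frac{mT}{f_0}\Big)^{1/(\nu+2)}\ \ (t_0>0),$$
where $m=\int_0^{t_0}(\ell\exp(At)B_2)^2dt$. It also describes the transition between these regimes. The shape of the weights depends only on $\nu$. The plant affects only their time scale, through $m_T$.

## 4 Applications to networked control systems

### 4.1 Jitter with positive density at zero

For $\nu=1$, problem (4) can be solved explicitly. Let $\omega_0^3=12\pi^{3/2}/\Gamma(1/4)^2$ and
$$\Theta_*(s)=\exp\Big(-\frac1\pi\int_{-\infty}^\infty\frac{s\,\operatorname{arsinh}(\omega^2/\omega_0^2)}{s^2+\omega^2}\,d\omega\Big),\qquad\operatorname{Re}s>0 .$$
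This is the outer function with $|\Theta_*(\mathrm i\omega_0x)|=\sqrt{1+x^4}-x^2$.

**Theorem 2.** *Let $\nu=1$.*

*i) The optimal value in (4) satisfies*
$$c_1^3=\frac{\Gamma(1/4)^8}{12\pi^6}=2.5880\ldots$$

*ii) The optimal profile is unique up to sign, and $\hat a_*=\omega_0(\Theta_*/2)^{1/2}$.*

*iii) The profile $a_*$ takes both signs on every half line $(t,\infty)$. Consequently $c_1^+>c_1$.*

*Proof.* Given a pair of finite value, put $\Theta=-\hat a\hat{\mathsf g}$. Then $\Theta\in\mathcal H_1$ and $\hat{\mathsf e}=(1-\Theta)/s\in\mathcal H_2$. Since $\|\Theta\|_1\le\|a\|\|\mathsf g\|\le\|\mathsf g\|$, the value is at least
$$\mathcal C(\Theta)=\|(1-\Theta)/s\|^2+\|\Theta\|_1^2 .$$
We minimize $\mathcal C$ over all $\Theta\in\mathcal H_1$ with $(1-\Theta)/s\in\mathcal H_2$.

The boundary values of $\log|\Theta_*|$ are real analytic. By reflection, $\log\Theta_*$ extends across the imaginary axis, and $\Theta_*(0)=1$. Hence $\hat{\mathsf e}_*=(1-\Theta_*)/s\in\mathcal H_2$. Differentiating $x(\sqrt{1+x^4}-x^2)$ shows that
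$$\int_0^\infty(\sqrt{1+x^4}-x^2)\,dx=\frac23\int_0^\infty\frac{dx}{\sqrt{1+x^4}}=\frac{\Gamma(1/4)^2}{6\sqrt\pi}.$$
Thus $\Theta_*\in\mathcal H_1$, and the choice of $\omega_0$ gives
$$\gamma:=\|\Theta_*\|_1=2/\omega_0^2,\qquad|\Theta_*(\mathrm i\omega)|^{-1}-|\Theta_*(\mathrm i\omega)|=\gamma\omega^2 .\tag{9}$$

Write $\Theta=\Theta_*+\Delta$. Expand the first term of $\mathcal C$. For the second, use $\|\Theta\|_1^2\ge\gamma^2+2\gamma(\|\Theta\|_1-\gamma)$ and $|\Theta|\ge\operatorname{Re}(\Theta\overline{\Theta}_*/|\Theta_*|)$. This gives
$$\mathcal C(\Theta)-\mathcal C(\Theta_*)\ge\|\Delta/s\|^2+2\operatorname{Re}\int\Delta\Big[\gamma\frac{\overline{\Theta}_*}{|\Theta_*|}-\frac{1-\overline{\Theta}_*}{\omega^2}\Big]\frac{d\omega}{2\pi}.$$
Both terms of the integrand are integrable. By (9), the bracket equals $(\Theta_*^{-1}-1)/\omega^2$, so the integrand is $-(\Delta/s)\hat{\mathsf e}_*/\Theta_*$.

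By Smirnov's theorem, the quotient of an $\mathcal H_1$ function by an outer function lies in $\mathcal H_1$ if its boundary values are integrable. Functions in $\mathcal H_1$ have zero integral along the axis [8]. The integral therefore vanishes, and $\Theta_*$ is the unique minimizer of $\mathcal C$.

The pair $\hat a=(\Theta_*/\gamma)^{1/2}$, $\hat{\mathsf g}=-\gamma\hat a$ has value $\mathcal C(\Theta_*)$, so $c_1=\mathcal C(\Theta_*)$. The function
$$q\mapsto\mathcal C(\Theta_*(\cdot/q))=\|\mathsf e_*\|^2/q+q^2\gamma^2$$
is minimal at $q=1$. Hence $\|\mathsf e_*\|^2=2\gamma^2$ and $c_1=3\gamma^2=12/\omega_0^4$, which is i).

For any optimal pair, $\hat a\hat{\mathsf g}=-\Theta_*$ is outer, so both factors are outer. Equality in the Cauchy–Schwarz step forces $|\hat a|^2=|\Theta_*|/\gamma$. This proves ii).

Near the imaginary axis,
$$\gamma\,\hat a_*(s)\hat a_*(-s)=\sqrt{1+(s/\omega_0)^4}+(s/\omega_0)^2 .\tag{10}$$
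Since $\hat a_*$ has no zeros in the closed right half plane, (10) continues it analytically along the whole negative real axis. Landau's theorem [9, Ch. II, §5] states that if a function is eventually of one sign, a finite abscissa of convergence is a singular point of its Laplace transform. If $a_*$ were eventually of one sign, $\hat a_*$ would therefore be entire. This contradicts the branch points in (10). Finally, $c_1^+$ is attained by Lemma 3, so ii) gives $c_1^+>c_1$. ∎

Nonnegative weights nevertheless lose very little.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\nu=1$, and put $\bar c=\sqrt3/2^{1/3}$. For every sufficiently small fixed $\eta>0$, the geometric weights*
$$\alpha_i=\exp\big(-(\sqrt3+\eta)\,iT/\tau_T(\bar c)\big),$$
*truncated as in Lemma 4, admit LTI controllers with*
$$J\le J_T^0+(1.002\,\kappa+o(1))\,\tau_T(c_1).$$

*Proof.* With $b=2^{1/3}$, take
$$\hat a=\frac{b^2}{s+b},\qquad\hat{\mathsf g}=-\frac{s+b}{s^2+\sqrt3bs+b^2},\qquad\hat{\mathsf e}=\frac{s+\sqrt3b}{s^2+\sqrt3bs+b^2}.$$
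Then $\|a\|=1$, $\|\mathsf g\|^2=1/(\sqrt3b)$ and $\|\mathsf e\|^2=2/(\sqrt3b)$. The value is $\bar c$. By (5),
$$\tau_T(\bar c)/\tau_T(c_1)\le(\bar c/c_1)^{3/2}=1.0019\ldots$$
Apply Lemma 4 with $\theta$ close to one. ∎

### 4.2 Receivers with a fixed deadline

In contrast, accepting all packets up to a fixed deadline with equal weights loses an unbounded factor.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\kappa>0$. Suppose that $\alpha_i=1$ whenever $iT\le t_2$, for a fixed $t_2>0$. Then $(J-J_T^0)/\tau_T(c_\nu)\to\infty$ for any admissible controllers.*

*Proof.* After the normalization in Theorem 1, the limit profile in Appendix E is the constant $(\nu/L^\nu)^{1/2}$ on $[0,L]$. In the first inequality of (8), $c_\nu(L)$ may thus be replaced by the minimum over $\mathsf g$ for this profile.

These profiles tend weakly to zero as $L\to\infty$. If the minima stayed bounded along a subsequence, the argument of Appendix C would give a pair of finite value with $a=0$. This is impossible, because then $\mathsf e\equiv1$. ∎

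## 5 Numerical example

Take the integrator $A=0$, $B_1=B_2=C_1=1$, so that $\kappa=1$ and $m_T=dT$. Let the jitter be exponential with mean 20 ms. In milliseconds, (5) reads
$$\tau^3\approx51.76\,T\,(dT+\tau).$$
The table lists its roots. They are evaluations of the asymptotic law, not simulation results.

| $T$ (ms) | $\tau_T$ (ms), no latency | $\tau_T$ (ms), latency 10 ms |
|---|---|---|
| 0.1 | 2.28 | 4.19 |
| 0.01 | 0.72 | 1.83 |
| 0.001 | 0.23 | 0.82 |

A jitter uniform on $[0,20]$ ms has the same $f_0$ and gives the same table. Latency makes the jitter more expensive, because each channel error stays uncorrected for longer.

## 6 Conclusion

For the fast-sampled single-input plants and i.i.d. delays of Assumptions 1 and 2, the best receiver weights and the resulting cost have been characterized to leading order. Nonlinear control and acknowledgments do not improve that order or its constant. When the jitter density has a finite positive limit at zero, the optimal profile is explicit and geometric weights are nearly optimal.

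No error bound at fixed $T$ is given, and no closed form is obtained for $c_1^+$ or for $\nu\ne1$. Input penalties are not covered. Neither are receivers that compare different packets, such as one that keeps only the newest.

## Appendix A. Proof of Lemma 1

By a change of coordinates that converges as $T\to0$, assume that $B_{2,T}$ is the last unit vector. Write $x=(x_1,x_2)$ with $x_2$ scalar. Let $E=[I\ \ 0]$ and $\mathsf A=EA_T=[A_{11}\ \ A_{12}]$. We seek a symmetric $X$ such that
$$C_1^\top C_1+E^\top X\mathsf A+\mathsf A^\top XE+T\mathsf A^\top X\mathsf A=R_T\ell_T^\top\ell_T,\qquad\ell_T=[-F_T\ \ 1].\tag{11}$$
Equivalently, the Schur complement of the last diagonal entry on the left must vanish.

At $T=0$, this is the continuous-time Riccati equation for the state $x_1$, the input $x_2$ and the output $C_1x$. By Assumption 1, that system is stabilizable, has nonzero feedthrough, and has no imaginary-axis zeros. Such a system has a Riccati solution for which $A_{11}+A_{12}F$ is Hurwitz [10, Ch. 13].

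The derivative of the equation with respect to $X$ is the Lyapunov operator of this Hurwitz matrix, and is invertible. The implicit function theorem gives convergent solutions of (11) for small $T$. If the state is scalar, $x_1$ is absent and $\ell_T=1$.

Averaging the increments of $\mathbf E\,x_1^\top Xx_1$ and using (11) proves i), with $j_T=\operatorname{tr}(B_{1,T}^\top E^\top XEB_{1,T})$.

In the coordinates $(x_1,y)$, write $A_T=\left[\begin{smallmatrix}A_0&a_{12}\\a_{21}&a_{22}\end{smallmatrix}\right]$, where $A_0=A_{11}+A_{12}F_T$. A Lyapunov function for the limit of $A_0$ gives $\|(I+TA_0)^k\|\le C\exp(-kT/C)$. Put $\mathcal R=(I-\zeta(I+TA_0))^{-1}$. Eliminating $x_1=\mathcal R(E\xi+T\zeta a_{12}e)$ gives ii), with
$$D=a_{22}+T\zeta a_{21}\mathcal Ra_{12},\qquad\phi_\xi=\ell_T\xi+T\zeta a_{21}\mathcal RE\xi .$$

## Appendix B. Proof of Lemma 2

Write $q_k=\mathbf E\,u(k)^2$.

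**Part i).** This is the power balance of [2, Lemma 2], with the noise spectrum bounded by a constant.

Consider the plant in series with $\zeta^dH$. Its state consists of $x$ and finitely many past inputs. Its cost $\sum(y^2+\lambda u^2)$ can be made finite from every initial state: first flush the stored inputs, then use $V_d^\infty(\phi_\xi)\le\|\phi_\xi\|_1^2V_d^\infty(1)$. By Lemma 1, finite cost implies a square summable state. The linear quadratic regulator for this system thus exists and is stabilizing.

Apply this regulator to the random channel. Let $G_y,G_u$ be the nominal closed-loop responses of $y,u$ to an impulse added to $u_d$. They are strictly causal, and $\|G_y\|^2+\lambda\|G_u\|^2=V_d^\infty(1)$.

The deviation of packet $l$ from its mean contributes $u(l)(Z-\mathbf EZ)$ to $u(k)$, where $Z=\alpha_{n_l}G_u(k-l-d-n_l)$. Now $n_l$ is independent of $w$, of earlier delays, and of $u(0),\dots,u(l)$, taken jointly. So these contributions are orthogonal to one another and to that of $w$. Hence
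$$q_k\le q_w+\sum_{j\ge1}b_jq_{k-j},\qquad b_j\ge0,\qquad\sum_jb_j\le\|G_u\|^2\sum_i\alpha_i^2p_i<1,$$
with $q_w$ independent of $k$. Thus $q_k$ is bounded. The same decomposition bounds $\mathbf E\|x(k)\|^2$ and gives
$$\sum_{k<K}(\mathbf E\,y(k)^2+\lambda q_k)\le KT\sum_bV_d^\infty(\phi_b)+V_d^\infty(1)\sum_i\alpha_i^2p_i\sum_{k<K}q_k .$$
Therefore $\|y\|_{\mathcal P}^2\le T\sum_bV_d^\infty(\phi_b)$. Lemma 1 and (2) finish the proof.

**Part ii).** Put
$$\iota_{l,t}=1\{n_l=t\}-\frac{p_t}{\bar p_{t-1}}1\{n_l\ge t\}.$$
This variable has variance $\sigma_t^2$. Revealing the events $\{n_l=t\}$ in order of $t$ gives the martingale expansion
$$1\{n_l=i\}-p_i=\iota_{l,i}-\sum_{t<i}\frac{p_i}{\bar p_t}\iota_{l,t},$$
where terms with $\bar p_t=0$ are omitted. Consequently,
$$\alpha_{n_l}\zeta^{n_l}-H=\sum_t\iota_{l,t}\,\zeta^t\psi_t .\tag{12}$$

Assign the time $l+d+t$ to $u(l)\iota_{l,t}$, and the time $j$ to each component of $w(j)$. A variable with time $j$ is $\mathcal F_{j+1}$-measurable and has zero mean given $\mathcal F_j$. Distinct variables with the same time are conditionally uncorrelated. The whole family is therefore orthogonal. Since $u(l)$ is independent of $n_l$, the variance of $u(l)\iota_{l,t}$ is $q_l\sigma_t^2$.

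Normalize a nonzero member with time $j$. Let $e(k)$ and $g(k)$ be its inner products with $y(j+1+k)$ and $u(j+1+k)$. By (12) and Lemma 1, they satisfy $\Lambda e=\phi+\zeta^{d+1}Hg$. Here $\phi=\sqrt{q_l}\,\sigma_t\psi_t$ for a channel variable, and $\phi=\sqrt T\phi_b$ for a disturbance component. This step does not require a linear controller.

Apply Bessel's inequality to each $y(k)$ and $u(k)$, and sum. For some $K_0$ independent of $K$,
$$\sum_{k<K}(\mathbf E\,y(k)^2+\lambda q_k)\ge(K-K_0)T\sum_bV_d^{d+M}(\phi_b)+\Pi^M\sum_{l<K-K_0}q_l .$$
Since $\Pi^M\ge\lambda$ and $q_k$ is bounded, $\|y\|_{\mathcal P}^2\ge T\sum_bV_d^{d+M}(\phi_b)$. Lemma 1 and (2) again finish the proof.

## Appendix C. Proof of Lemma 3

Choose bounded, compactly supported $a\ge0$ and $\mathsf g$ with $\int\mathsf h\int\mathsf g=-1$. Then $\mathsf e$ has compact support, so $c_\nu\le c_\nu^+<\infty$.

Take $L_j\to\infty$ and pairs $(a_j,\mathsf g_j)$ within $1/j$ of $c_\nu(L_j)$, with $\mathsf g_j=0$ beyond $L_j$. Along a subsequence, $a_j\to a$ weakly in $L_2(t^{\nu-1}dt)$ and $\mathsf g_j\to\mathsf g$ weakly in $L_2$.

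By the Cauchy–Schwarz inequality, the primitives of $\mathsf h_j$ are locally equicontinuous. They therefore converge locally uniformly, and $\mathsf e_j\to\mathsf e$ pointwise. Fatou's lemma and weak lower semicontinuity give
$$c_\nu\le\|\mathsf e\|^2+\|\mathsf g\|^2\le\lim_jc_\nu(L_j)\le c_\nu .$$
The value is positive because $\mathsf e$ is continuous and $\mathsf e(0)=1$. The constraint $a\ge0$ is weakly closed, so the same proof applies to $c_\nu^+$.

## Appendix D. Proof of Lemma 4

Put $\beta^2=f_0(NT)^\nu$ and $I_i=[i/N,(i+1)/N)$. Uniformly on any range of ages with $iT\to0$, Assumption 2 gives
$$p_i=(1+o(1))\,\beta^2\int_{I_i}t^{\nu-1}dt .\tag{13}$$
Divide the weights by $\beta$. Jensen's inequality then gives $\sum_i\alpha_i^2p_i\le1+o(1)$. Take
$$\lambda=\theta\beta^2N^2=\theta(m_T/T+cN),$$
where the second equality is (5).

Let a subscript $\eta$ denote multiplication by $\chi(t)=\exp(-\eta t)1\{t\ge0\}$. Then $\mathsf h_\eta,\mathsf g_\eta\in L_1$ and $\mathsf e_\eta=\chi+\chi*\mathsf h_\eta*\mathsf g_\eta$. With $\rho=\exp(-\eta/N)$, define sequences $g,e$ by
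$$g(j)=\beta^{-1}\int_{I_j}\mathsf g_\eta,\qquad(1-\rho\zeta)e=1+\zeta Hg .$$

By (13), the sequence $\mu_i/\beta$ differs from $\int_{I_i}\mathsf h_\eta$ by $o(1)$ in $\ell_1$. Put $\chi_N(t)=\chi(\lfloor Nt\rfloor/N)$. Up to an error that vanishes in $L_1$ and $L_2$, the function $e(\lfloor Nt\rfloor)$ equals
$$\chi_N(t)+\iint\chi_N\Big(t-\frac{1+\lfloor Nt'\rfloor+\lfloor Nt''\rfloor}{N}\Big)\mathsf h_\eta(t')\mathsf g_\eta(t'')\,dt'dt'' .$$
In both norms, $\chi_N\to\chi$ and translation is continuous. So this function converges to $\mathsf e_\eta$ in both norms. Together with the definition of $g$, this gives
$$\|e\|^2\le(\|\mathsf e\|^2+o(1))N,\qquad\lambda\|g\|^2\le\theta\|\mathsf g\|^2N,\qquad\|e\|_1^2+\lambda\|g\|_1^2=O(N^2).\tag{14}$$

For the actual plant, $\Lambda e=1+\varepsilon+\zeta Hg$, where $\varepsilon=-\zeta(1-\rho+TD)e$. Since $NT\to0$,
$$\limsup\|\varepsilon\|_1\le\eta\|\mathsf e_\eta\|_1\le\sqrt{\eta/2}\,\|\mathsf e\| .$$
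Choose $\eta$ so small that the last number is below one and
$$c':=\frac{\|\mathsf e\|^2+\theta\|\mathsf g\|^2}{(1-\sqrt{\eta/2}\,\|\mathsf e\|)^2}<\theta c .$$
This is possible because $\|\mathsf e\|>0$.

The pair $(1+\varepsilon)^{-1}\phi_\xi\cdot(e,g)$ is feasible for $V_0^\infty(\phi_\xi)$. For bounded $\xi$, (1) gives $\|\phi_\xi-\ell_T\xi\|^2=O(T)$. By Young's inequality and (14), this part of $\phi_\xi$ has cost $O(TN^2)=o(N)$. Thus
$$V_0^\infty(\phi_\xi)\le\big((\ell_T\xi)^2+o(1)\big)c'N .\tag{15}$$

By (2), $V_d^\infty(1)\le m_T/T+(r(d)^2+o(1))c'N$. If $t_0=0$, then $r(d)\to1$. If $t_0>0$, then $N=o(m_T/T)$. In both cases $\limsup V_d^\infty(1)/\lambda<1$. Lemma 2 i) applies, and (15) gives $W^\infty\le(\kappa+o(1))c'NT$. Since $c'NT<\theta\tau_T(c)$, the lemma follows.

## Appendix E. Proof of Lemma 5

It suffices to consider a sequence $T\to0$, with arbitrary weights, along which $V_0^M(1)/N$ has a finite limit. Let $(e,g)$ be minimizers. With $\beta$ as in Appendix D, we have $\lambda=\beta^2N^2$. On $[0,L]$, put
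$$a_T(t)=\beta\alpha_{\lfloor Nt\rfloor},\qquad\mathsf g_T(t)=\beta N\,g(\lfloor Nt\rfloor).$$
By (13), $\int_0^Lt^{\nu-1}a_T^2\le1+o(1)$. Also,
$$\int_0^L\big(e(\lfloor Nt\rfloor)^2+\mathsf g_T(t)^2\big)dt\le V_0^M(1)/N .\tag{16}$$
Pass to weak limits $a$ and $\mathsf g$, extended by zero beyond $L$. Then $a$ is a profile.

Let $S_k=\sum_{i\le k}\mu_i$. By (13) and equicontinuity, $\beta^{-1}S_{\lfloor Nt\rfloor}\to\int_0^t\mathsf h$ uniformly on $[0,L]$. Summing the constraint gives
$$e(k)=1+\sum_{j<k}S_{k-1-j}\,g(j)+T\sum_{j<k}(De)(j).$$
For $k<M$, the last term is at most $CT(MV_0^M(1))^{1/2}=O(TN)\to0$ in absolute value. Hence $e(\lfloor Nt\rfloor)\to\mathsf e(t)$ for $t<L$. By Fatou's lemma and weak lower semicontinuity in (16), the limit of $V_0^M(1)/N$ is at least $c_\nu(L)$.

## Appendix F. Proof of Lemma 6

Write $\Pi=\Pi^M$, and let $n$ have the law of $n_k$. By passing to subsequences, it suffices to treat two cases.

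**Case $d=O(N)$.** Here $\lambda=O(N)$. Put $M'=d+2M$. Uniformly for $t<M'$, we have $\bar p_t\to1$ and $\sigma_t^2=(1-o(1))p_t$.

The first sample alone gives $V_d^{d+M}(\psi_t)\ge\alpha_t^2$. So $\Pi\ge\lambda$ if $\sum_{t<M'}\alpha_t^2p_t\ge2\lambda$. Otherwise, (13) gives $\Pr\{n<M'\}=O(\lambda/N^2)$, and
$$\sum_{i<M'}|\mu_i|\le\big(2\lambda\Pr\{n<M'\}\big)^{1/2}=O(1).$$
By (3), for $t<M$,
$$V_d^{d+M}(\psi_t)^{1/2}\ge(|\alpha_t|-C)\,V_d^{d+M}(1)^{1/2}.$$
Since $\sum_{t<M}p_t\to0$, Minkowski's inequality gives $\Pi\ge(1-o(1))V_d^{d+M}(1)$. Now use (1)–(3), Lemma 5 and $r(d)\to1$.

**Case $d/N\to\infty$.** Let $Y_k=\alpha_nr(k-n)$. The first $d$ samples in $V_d^{d+M}(\psi_t)$ are those of the uncontrolled response $r\psi_t$. By (12),
$$\Pi\ge\sum_t\sigma_t^2\sum_{k<d}(r\psi_t)(k-t)^2=\sum_{k<d}\operatorname{Var}Y_k .\tag{17}$$
We claim that
$$\sum_{k<d}(\mathbf EY_k)^2\le C\,\Pi .\tag{18}$$
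If $\Pr\{Y\ne0\}\le1/2$, the Cauchy–Schwarz inequality gives $(\mathbf EY)^2\le\operatorname{Var}Y$. When $t_0=0$, this applies to every $Y_k$ with $k<d$, and (18) follows.

When $t_0>0$, fix $\delta\in(0,t_0/2)$ so small that, for small $T$, we have $r(k)\ge1/2$ on $[0,2\delta/T]$ and $\Pr\{n\le2\delta/T\}\le1/2$. The event $\mathcal E=\{n\le\delta/T\}$ has probability bounded away from zero. For $\delta/T\le k\le2\delta/T$,
$$\mathbf E[\alpha_n^2;\mathcal E]\le4\,\mathbf EY_k^2\le8\operatorname{Var}Y_k .$$
Summing over these $k$ and using (17) gives $\mathbf E[\alpha_n^2;\mathcal E]\le CT\Pi$. For every $k<d$, boundedness of $r$ then gives
$$(\mathbf EY_k)^2\Pr\mathcal E\le2\operatorname{Var}Y_k+2\,\mathbf E[Y_k^2;\mathcal E]\le2\operatorname{Var}Y_k+CT\Pi .$$
Since $dT$ is bounded, summation proves (18).

By Minkowski's inequality, (17) and (18),
$$\Big(\sum_{k<d}\mathbf E[Y_k^2;\,n<M]\Big)^{1/2}\le\big(1+C\Pr\{n<M\}^{1/2}\big)\Pi^{1/2}=(1+o(1))\Pi^{1/2}.$$
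The sum on the left equals
$$\sum_{i<M}\alpha_i^2p_i\sum_{k<d-i}r(k)^2\ge m_T/T-CM .$$
Since $M$ and $N$ are $o(m_T/T)$ in this case, the lemma follows.
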